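\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=3cm,bottom=3.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Int}{\operatorname{int}}

\title{When homotopy is the only obstruction to Wilson's theorem on domains of attraction in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
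The domain of attraction of a noncompact, uniformly asymptotically stable submanifold can have the wrong homotopy type to be a tubular neighborhood. For state spaces of dimension at least six, we determine the connected attractors for which this is the only obstruction. In codimension other than two they are exactly the manifolds that are incompressible at infinity: loops near infinity that are contractible in the attractor are contractible near infinity. For such an attractor, already in dimension five, the domain of attraction is a tubular neighborhood whenever the inclusion of the attractor is a homotopy equivalence. For every other attractor and every normal bundle we construct a counterexample on a complete Riemannian manifold. The same dichotomy holds in codimension two when both conditions are imposed on the normal circle bundle. Among Euclidean spaces, the plane is the only exceptional attractor.
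\end{abstract}
\noindent\textbf{Keywords:} domain of attraction, noncompact attractor, tubular neighborhood, fundamental group at infinity

\section{Introduction}
The topology of a domain of attraction limits what a stabilizing feedback can achieve, even when the domain cannot be computed. Wilson \cite[Theorem 3.4]{Wilson} asserted that the domain of attraction of a uniformly asymptotically stable submanifold is diffeomorphic to a tubular neighborhood of it. Lin, Yao and Cao \cite{LYC} gave a complete proof for compact submanifolds and disproved the assertion for noncompact ones. In both of their counterexamples the attractor is a line and its domain of attraction is not simply connected.

Noncompact attractors occur in path following, output regulation and synchronization, so one would like to know how much of Wilson's theorem survives. Existing results are of two kinds. The first kind concerns the homotopy type. A compact asymptotically stable submanifold is a strong deformation retract of its domain of attraction \cite{MB}, and Jongeneel \cite[Theorem 4.4]{Jongeneel} characterized the closed attractors with this property. The second kind gives a bundle structure on the domain under further dynamical hypotheses, such as normal hyperbolicity \cite{EKR} or a global Polyak--\L ojasiewicz inequality \cite{BCR}. Between them lies the question raised by the examples of \cite{LYC}: if the domain of attraction has the right homotopy type, is it a tubular neighborhood? We answer this question in high dimensions.

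\textit{Contributions}: Manifolds and vector fields are smooth, and vector fields are complete. The state space $\M$ is an $n$-dimensional Riemannian manifold without boundary, not necessarily complete. The attractor $\cS$ is a connected, properly embedded submanifold without boundary, of codimension $k\geq1$. We write $\nu$ for its normal bundle, $Y$ for the unit sphere bundle of $\nu$, and $\D$ for its domain of attraction. Let $\T\subseteq\D$ be any tubular neighborhood of $\cS$. If $\D$ is itself a tubular neighborhood, then
\begin{equation}\tag{H}\label{H}
\text{the inclusion }\T\setminus\cS\to\D\setminus\cS\text{ is a homotopy equivalence.}
\end{equation}
For $k\neq2$, condition \eqref{H} just says that $\cS\to\D$ is a homotopy equivalence (Lemma \ref{lem:codim}).

Call a manifold $N$ \emph{incompressible at infinity} if every compact $C\subseteq N$ lies in a compact $C'$ such that each loop in $N\setminus C'$ that is null-homotopic in $N$ is null-homotopic in $N\setminus C$. For $k\neq 2$, the manifold $Y$ has this property if and only if $\cS$ has it (Lemma \ref{lem:codim}).

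\begin{theorem}\label{thm:A}
Let $n\geq5$, let $\cS$ be uniformly asymptotically stable, and let $Y$ be incompressible at infinity. Then there is a diffeomorphism $\nu\to\D$ that is the identity on $\cS$ if and only if \eqref{H} holds.
\end{theorem}

No bound on the geometry, rate of attraction or finiteness of the topology is assumed. For $n\geq6$, the hypothesis on $Y$ cannot be weakened for any attractor.

\begin{theorem}\label{thm:B}
Let $\nu$ be a vector bundle of rank $k\geq1$ over a connected manifold $\cS$, with $n=\dim\cS+k\geq6$. Suppose that its sphere bundle $Y$ is not incompressible at infinity. Then $\cS$ embeds properly, with normal bundle $\nu$, in a complete Riemannian $n$-manifold $\M$ carrying a vector field such that:
\begin{enumerate}
\item[(i)] $\cS$ is uniformly asymptotically stable, $\D=\M$, and \eqref{H} holds;
\item[(ii)] the pairs $(\D,\cS)$ and $(\nu,\cS)$ are not homeomorphic. If $k\geq3$, then $\D$ and $\nu$ are not homeomorphic.
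\end{enumerate}
\end{theorem}

\begin{coroll}\label{cor:C}
Let $\cS=F\times\R^m$ with $F$ a closed connected manifold, and let $\nu$ be a bundle over $\cS$ with $k\geq3$ and $n\geq6$. The following statement is true if and only if $m\neq2$: whenever $\cS$ is uniformly asymptotically stable with normal bundle $\nu$ and $\cS\to\D$ is a homotopy equivalence, $\D$ is diffeomorphic to $\nu$.
\end{coroll}
\begin{proof}
For $m\neq2$, the components of the complement of $F\times(\text{ball})$ are $\pi_1$-injective in $\cS$. For $m=2$, large circles in $\R^2$ are null-homotopic in $\cS$ but not in this complement. Apply Theorems \ref{thm:A} and \ref{thm:B}.
\end{proof}

For example, when $n\geq5$, a contractible domain of attraction of a uniformly asymptotically stable line is diffeomorphic to $\R^n$, with the line as an axis. For every $n\geq6$, a plane can have a contractible domain of attraction that is not homeomorphic to $\R^n$. Among groups of rigid motions, $SE(3)$ behaves like the line and $SE(2)$ like the plane.

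The main step toward Theorem \ref{thm:A} shows that the flow transfers incompressibility at infinity from the attractor to its domain (Proposition \ref{prop:transfer}). What remains is an open collar theorem of the type proved by Siebenmann \cite{Siebenmann}. We prove the version we need by the methods of Stallings \cite{Stallings} and of Browder, Levine and Livesay \cite{BLL}. The model for Theorem \ref{thm:B} is the $3$-manifold with interior $\R^3$ and boundary $\R^2$, different from a half-space, that comes from the wild arcs of Fox and Artin \cite{FA}. Our construction is different. It makes infinitely many modifications of $\nu$, using a theorem of Hausmann and Vogel \cite{HV}.

Section \ref{sec:pre} collects definitions and tools. Section \ref{sec:proof} proves Theorem \ref{thm:A}, Section \ref{sec:ex} constructs the counterexamples of Theorem \ref{thm:B}, and Section \ref{sec:concl} states what remains open.

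\section{Preparatory results}\label{sec:pre}
Let $\varphi$ be the flow, $d$ the Riemannian distance, and $\cN_\epsilon=\{x: d(x,\cS)<\epsilon\}$.

\begin{defn}[Uniform asymptotic stability]
The submanifold $\cS$ is \emph{uniformly asymptotically stable} if it is invariant and there is $\alpha>0$ with the following property. For every $\epsilon>0$ there are $\delta>0$ and $t_\epsilon>0$ such that $\varphi^t(\cN_\delta)\subseteq\cN_\epsilon$ for $t\geq0$ and $\varphi^t(\cN_\alpha)\subseteq\cN_\epsilon$ for $t\geq t_\epsilon$. Its \emph{domain of attraction} is the open set
\[
\D=\{x: d(\varphi^t(x),\cS)\to0\text{ as }t\to\infty\}=\bigcup_{t\geq0}\varphi^{-t}(\cN_\alpha).
\]
\end{defn}

A \emph{tubular neighborhood} is the image of an open embedding $\nu\to\M$ that is the identity on $\cS$. Fix one, $\T\subseteq\D$, and identify $\T\setminus\cS$ with $Y\times(0,\infty)$ by polar coordinates. Attaching $Y\times\{0\}$ to $\D\setminus\cS$ gives a manifold $W$ with
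\[
\partial W=Y,\qquad \Int W=\D\setminus\cS,
\]
and with a \emph{collar}, that is, an open embedding $Y\times[0,\infty)\to W$ that is the identity on $Y$. Condition \eqref{H} says that $Y\to W$ is a homotopy equivalence. By uniqueness of tubular neighborhoods, it does not depend on $\T$.

\begin{defn}[Height function]
A \emph{height function} on a manifold $W$ with boundary is a continuous function $V:W\to[0,\infty)$ that vanishes on $\partial W$ and is, on $\Int W$, the second coordinate of a diffeomorphism $\Int W\cong L\times(0,\infty)$.
\end{defn}

The following form of the converse Lyapunov theorem is standard (cf.\ \cite{Wilson}). It is all that we use from the dynamics.

\begin{lemma}\label{lem:height}
If $\cS$ is uniformly asymptotically stable, then $W$ has a height function.
\end{lemma}
\begin{proof}
Take a smooth $\chi:\M\to[0,1]$ that is $0$ on $\cN_{\alpha/2}$ and $1$ outside $\cN_\alpha$. For $x\in\D\setminus\cS$ put
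\[
\tau(x)=\int_0^\infty\chi(\varphi^t x)\,dt-\int_{-\infty}^0\big(1-\chi(\varphi^tx)\big)\,dt .
\]
The first integrand vanishes for large $t$, locally uniformly in $x$. If $d(x,\cS)>\epsilon$, then $\varphi^{-t}x\notin\cN_\alpha$ for $t\geq t_\epsilon$, so the second integral is also taken locally over a bounded interval. Hence $\tau$ is smooth. Since $\tau(\varphi^tx)=\tau(x)-t$, the flow identifies $\D\setminus\cS$ with $\tau^{-1}(0)\times\R$. As $x$ tends to a point of $\cS$, the first integral is eventually zero by stability, and the second tends to $\infty$ by invariance of $\cS$ and continuity. Take $V=e^\tau$.
\end{proof}

\begin{lemma}\label{lem:codim}
Let $k\neq2$. Then \eqref{H} holds if and only if $\cS\to\D$ is a homotopy equivalence, and $Y$ is incompressible at infinity if and only if $\cS$ is.
\end{lemma}
\begin{proof}
Since $\D$ is the union of the open sets $\T$ and $\D\setminus\cS$, condition \eqref{H} implies that $\T\to\D$ is a homotopy equivalence. Conversely, let $\cS\to\D$ be a homotopy equivalence. Excision gives $H_*(W,Y;\Z[\pi_1\D])=0$. If $k\geq3$, removing $\cS$ changes neither $\pi_1\T$ nor $\pi_1\D$, and Whitehead's theorem gives \eqref{H}. If $k=1$, the preimage of $\cS$ in the universal cover of $\D$ is a connected, simply connected hypersurface. It cuts the cover into two pieces, which are simply connected by van Kampen's theorem. They cover the components of $W$, so Whitehead's theorem applies again.

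For the second assertion, the projection $Y\to\cS$ is proper and every null-homotopic loop of $\cS$ lifts to a loop of $Y$. Moreover, a loop over an open set $O\subseteq\cS$ is null-homotopic in $Y|_O$ exactly when its projection is null-homotopic in $O$.
\end{proof}

Besides the $s$-cobordism theorem, we use three results from manifold topology. A \emph{push} of a manifold without boundary is the final homeomorphism of a compactly supported isotopy that starts at the identity.

\begin{theorem}[Engulfing, \cite{Stallings}, {\cite[Chapter 4]{Rushing}}]\label{thm:engulf}
Let $O$ be an open subset of a piecewise linear $n$-manifold $N$ without boundary, with $(N,O)$ $p$-connected and $p\leq n-3$. If $Z$ is a closed subpolyhedron of dimension at most $p$ and $Z\setminus O$ is compact, then $Z\subseteq h(O)$ for some push $h$.
\end{theorem}

\begin{theorem}[Smoothing, {\cite[Essay I, \S4]{KS}}]\label{thm:smooth}
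A push of a smooth manifold $N$ of dimension at least five is a uniform limit of compactly supported diffeomorphisms.
\end{theorem}
This is the theorem that concordance implies isotopy, applied to the smooth structure on $N\times[0,1]$ pulled back by the track of the isotopy.

All groups below are discrete, so a principal $\Gamma$-bundle is a covering and has a holonomy along each loop. A group is \emph{acyclic} if it has the integral homology of a point. A cobordism between manifolds with boundary is always a product along the boundary.

\begin{theorem}[Hausmann--Vogel \cite{HV}]\label{thm:HV}
Let $\Gamma$ be an acyclic group that is an increasing union of finitely generated perfect groups. Let $A$ be a compact connected manifold of dimension at least five and $P$ a principal $\Gamma$-bundle over $\partial A$. Then there is a compact cobordism $U_0$ from $A$ to a manifold $A_0$ such that $A\to U_0$ is a simple homotopy equivalence and $P$ extends over $A_0$.
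\end{theorem}
This is their lifting theorem for plus constructions with locally perfect kernel, in the case $B\Gamma\to B\Gamma^+$. Here $B\Gamma^+$ is contractible, so every map $\partial A\to B\Gamma^+$ extends over $A$.

\section{Proof of Theorem \ref{thm:A}}\label{sec:proof}
Condition \eqref{H} is clearly necessary. Assume it from now on. If $k=1$, then $W$ may have two components, which we treat separately. Thus, throughout this section, $W$ is a connected $n$-manifold with $n\geq 5$ and a height function $V$, and $Y=\partial W\to W$ is a homotopy equivalence. We identify $\Int W$ with $L\times(0,\infty)$. For every $a>0$, the inclusions of $\{V<a\}$ and $\{V>a\}$ in $W$ are homotopy equivalences. A tilde denotes the preimage in the universal cover $\widetilde W$.

\begin{prop}\label{prop:duality}
The manifold $W$ has one end. Every compact $K\subseteq W$ lies in a compact $K'$ such that $H_1(\widetilde W\setminus\widetilde K';\Z/2)\to H_1(\widetilde W\setminus\widetilde K;\Z/2)$ is zero.
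\end{prop}
\begin{proof}
We may assume that $K$ is a finite subcomplex of a triangulation. Let $K'$ be a finite subcomplex containing the track of $K$ under a strong deformation retraction of $W$ onto $Y$. Then $H^*(K',K'\cap Y)\to H^*(K,K\cap Y)$ is zero for every local coefficient system on $W$. For systems of $\Z/2$-vector spaces, duality gives natural isomorphisms
\[
H_i(W,W\setminus K)\cong H^{n-i}(K,K\cap Y).
\]
Hence $H_i(W,W\setminus K')\to H_i(W,W\setminus K)$ is zero. For $i=1$ and constant coefficients, this says that $W\setminus K'$ lies in one component of $W\setminus K$. For $i=2$ and coefficients $(\Z/2)[\pi_1W]$, it gives the second assertion, because $H_1(\widetilde W;\Z/2)=0$.
\end{proof}

\begin{prop}\label{prop:transfer}
If $Y$ is incompressible at infinity, then so is $W$.
\end{prop}
\begin{proof}
Fix a compact $K\subseteq W$.

\emph{Step 1: loops of small height.} Choose a compact codimension-zero submanifold $Y'\subseteq Y$, with $K\cap Y$ in its interior, such that every loop in $\partial Y'$ that is null-homotopic in $Y$ is null-homotopic in $Y\setminus K$. In collar coordinates, choose $\delta>0$ such that $\partial Y'\times[0,\delta]$ misses $K$, and put $K_1=Y'\times[0,\delta]$. The compact set
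\[
\big(K\setminus(\Int Y'\times[0,\delta))\big)\cup\big(Y'\times\{\delta\}\big)
\]
misses $Y$, so $V\geq a$ on it for some $a>0$. Let $\Lambda=\{V<a\}$. Then $K\cap\Lambda\subseteq K_1$, and the frontier of $K_1$ in $\Lambda$ lies in $\partial Y'\times[0,\delta)$.

We claim that \emph{every loop in $\Lambda\setminus K_1$ that is null-homotopic in $W$ is null-homotopic in $W\setminus K$}. Such a loop bounds a singular disc in $\Lambda$. Move the disc into $\Int W$ and make it transverse to the frontier of $K_1$. The part of the disc outside the outermost circles of intersection misses $K$. Each of these circles slides in $\partial Y'\times[0,\delta]$ to a loop in $\partial Y'$. That loop is null-homotopic in $W$, hence in $Y$, hence in $Y\setminus K$. This proves the claim.

\emph{Step 2: arbitrary loops.} Every compact set lies in a compact set whose intersection with $\{V>a/2\}$ has the form $C\times(a/2,b]$, with $C\subseteq L$ compact. Choose $K_3\supseteq K_2\supseteq K\cup K_1$ of this form such that
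\begin{equation}\label{eq:zero}
H_1(\widetilde W\setminus\widetilde K_3;\Z/2)\to H_1(\widetilde W\setminus\widetilde K_2;\Z/2)\quad\text{is zero.}
\end{equation}
For $i=2,3$, the set $W\setminus K_i$ is the union of the open sets
\[
A_i=\{V<a\}\setminus K_i,\qquad B_i=\{V>a/2\}\setminus K_i .
\]
Raising the height deforms $B_i$ within itself onto a set $\{V\geq b'\}$. So $B_i\to W$ is a homotopy equivalence, and $\widetilde B_i$ is connected and simply connected.

Let a loop in $W\setminus K_3$ be null-homotopic in $W$, and lift it to a loop $\gamma$ in $\widetilde W$. If $\gamma$ lies in $\widetilde A_3$, Step 1 applies. Otherwise cut $\gamma$ into arcs lying alternately in $\widetilde B_3$ and $\widetilde A_3$. Let $\beta$ be one of the arcs in $\widetilde A_3$, with endpoints $x,y\in\widetilde A_3\cap\widetilde B_3$. Close it up by a path in $\widetilde B_3$. By \eqref{eq:zero}, the resulting loop is null-homologous in $\widetilde A_2\cup\widetilde B_2$. Its Mayer--Vietoris boundary is $[x]+[y]\in H_0(\widetilde A_2\cap\widetilde B_2;\Z/2)$. Therefore some path $\eta$ in $\widetilde A_2\cap\widetilde B_2$ joins $x$ to $y$.

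Step 1 applies to the projection of the loop $\beta\eta^{-1}$. Thus $\beta$ is homotopic to $\eta$, with fixed endpoints, in $\widetilde W\setminus\widetilde K$. Replacing every such arc $\beta$ moves $\gamma$ into $\widetilde B_2$, which is simply connected and misses $\widetilde K$.
\end{proof}

\begin{prop}\label{prop:trade}
If $W$ is incompressible at infinity, then every compact $K$ is disjoint from an open set $O$ such that $W\setminus O$ is compact and $(W,O)$ is $2$-connected.
\end{prop}
\begin{proof}
Let $O$ be the complement of a large compact neighborhood of $K$ whose frontier is a hypersurface transverse to $Y$. As $W$ has one end, we may take $O$ connected. Any connected open set with compact complement contains some $\{V>b\}$, so its homotopy groups map onto those of $W$. It therefore suffices to make $\pi_1O\to\pi_1W$ injective.

The kernel of this surjection is normally generated by finitely many loops, since $W$ is obtained from $\overline O$ by attaching finitely many cells. If $W\setminus O$ was chosen large enough, these loops bound discs in $\Int W\setminus K$. As $n\geq5$, we can take the discs disjoint, embedded and transverse to the frontier of $O$.

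Let $\Delta$ be the subdisc bounded by an innermost circle of intersection. If $\Delta$ misses $O$, add a thin neighborhood of it to $O$. This attaches a $2$-handle and replaces $\pi_1O$ by a quotient. If $\Delta\subseteq\overline O$, remove a thin neighborhood of it from $O$. This preserves connectedness and $\pi_1O$, because $\Delta$ has codimension at least three. In both cases one circle disappears, $O$ still misses $K$, and the chosen loops still normally generate the kernel. After finitely many steps the discs lie in $O$, and the kernel is trivial.
\end{proof}

\begin{prop}\label{prop:engulf}
Let $W$ be incompressible at infinity, and let $T$ be the image of a collar. Given compact sets $C\subseteq T$ and $K\subseteq W$, there is a diffeomorphism $h$ of $W$, compactly supported in $\Int W$, that is the identity on $C$ and satisfies $K\subseteq h(T)$.
\end{prop}
\begin{proof}
First let $C=\emptyset$. Triangulate $W$ smoothly. Let $A$ be the union of $Y$ and the $(n-3)$-skeleton, and let $Z$ be the union of the simplices of the barycentric subdivision that miss $A$. Then $Z$ is closed in $W$, lies in $\Int W$, and has dimension at most two. Every simplex of the subdivision is the join of its intersections with $A$ and $Z$. We use three pushes of $\Int W$, extended by the identity on $Y$.

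Take $O$ from Proposition \ref{prop:trade}. Theorem \ref{thm:engulf} gives a push $g_1$ with $Z\subseteq g_1(O)$, so $g_1(K)$ misses $Z$. Let $R$ be a finite subcomplex of the subdivision containing $g_1(K)$. Since $T\to W$ is a homotopy equivalence, Theorem \ref{thm:engulf} applies to $(R\cap A)\setminus Y$ and gives a push $g_2$ with $R\cap A\subseteq g_2(T)$.

Parametrize the join segments by $[0,1]$, with $0$ on $A$. For some small $\eta>0$, the set $g_1(K)$ has parameter at most $1-\eta$, and $g_2(T)$ contains all points of $R$ with parameter at most $\eta$. Slide along the segments by a homeomorphism of $[0,1]$ that is supported in $(0,1)$ and takes $1-\eta$ to $\eta$. Damp the slide by a compactly supported function of the endpoint in $Z$ that equals $1$ on $R\cap Z$. This defines a push $g_3$ with $g_3g_1(K)\subseteq g_2(T)$. So $g_2^{-1}g_3g_1$ maps $K$ into $T$. By Theorem \ref{thm:smooth}, a compactly supported diffeomorphism of $\Int W$ does too. Let $h$ be its inverse.

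For general $C$, work in collar coordinates and choose a compactly supported smooth $f:Y\to[0,\infty)$ with $C\subseteq\{(y,s):s<f(y)\}$. Moving along the collar lines gives a diffeomorphism $e$ from $W$ onto $W\setminus\{s<f(y)\}$ that is the identity outside a compact subset of $T$. Let $h_1$ be given by the first case for $e^{-1}(K)$. Then $h=eh_1e^{-1}$, extended by the identity, has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
By Proposition \ref{prop:transfer}, we can use Proposition \ref{prop:engulf}. We finish with an exhaustion, as in \cite[Section 3]{LYC}. Let $K_1\subseteq K_2\subseteq\cdots$ be compact sets with union $W$, let $c_0$ be the collar given by $\T$, and put $C_0=\emptyset$.

Given a collar $c_{j-1}$ and a compact $C_{j-1}\subseteq Y\times[0,\infty)$, Proposition \ref{prop:engulf} yields a collar $c_j$ whose image contains $K_j$ and which agrees with $c_{j-1}$ on $C_{j-1}$ and near $Y$. Choose a compact $C_j\supseteq C_{j-1}\cup c_j^{-1}(K_j)$, in such a way that the interiors of the $C_j$ cover $Y\times[0,\infty)$. The sequence $(c_j)$ is locally eventually constant. Its limit is an injective local diffeomorphism $Y\times[0,\infty)\to W$ whose image contains every $K_j$, so it is a diffeomorphism. It agrees with $c_0$ near $Y$ and therefore defines a diffeomorphism $\nu\to\D$ that is the identity on $\cS$.
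\end{proof}

\section{Counterexamples}\label{sec:ex}
We now prove Theorem \ref{thm:B}. The manifold $\M$ is obtained by modifying $\nu$ in the region $1\leq|v|\leq2$. In $\nu\setminus\cS$, a distant loop that is null-homotopic can be moved away from the zero section and contracted there. The modifications prevent this, by making room for a covering with nontrivial holonomy along the loop. However, each modification is trivial once a suitable loop is allowed to contract. Such contractions are available in a locally finite family of slabs of $\M\setminus\cS$, so $\M\setminus\cS$ remains a product and carries the required flow.

\subsection{Modifications that become trivial when a loop is contracted}

\begin{lemma}\label{lem:group}
Every countable group embeds in a group $\Gamma$ that satisfies the hypotheses of Theorem \ref{thm:HV} and has the following property. Let $Q$ be finitely presented, $\rho:Q\to\Gamma$ a homomorphism and $F\subseteq Q$ finite. Then $\rho$ factors as $Q\to\Gamma_0\to\Gamma$, where $\Gamma_0$ is finitely presented, $H_1(\Gamma_0)=H_2(\Gamma_0)=0$, the elements of $F\cap\ker\rho$ are trivial in $\Gamma_0$, and each other element of $F$ normally generates $\Gamma_0$.
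\end{lemma}
\begin{proof}
Every countable group embeds in a countable acyclic group \cite{BDH} and in an infinite, finitely generated simple group \cite[Chapter IV]{LS}. Alternating these embeddings gives finitely generated simple groups $\Sigma_1\subseteq\Sigma_2\subseteq\cdots$, with each inclusion factoring through an acyclic group. Their union $\Gamma$ is acyclic.

Suppose that $\rho(Q)\subseteq\Sigma_i$. Truncating a presentation on finitely many generators expresses $\Sigma_i$ as a direct limit of finitely presented groups. The conditions that $\rho$ lifts, that the group is perfect, and that the elements of $F$ behave as required involve only finitely many relations. So they hold in some truncation $Q_1$. In the same way $Q_1\to\Sigma_{i+1}$ factors through a perfect truncation $Q_2$ of $\Sigma_{i+1}$ in which the elements of $F$ behave as required. As $H_2(Q_1)$ is finitely generated and maps to zero in $H_2(\Sigma_{i+1})$, we can also make $H_2(Q_1)\to H_2(Q_2)$ zero.

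Let $\Gamma_0$ be the universal central extension of $Q_2$. It is finitely presented, and $H_1(\Gamma_0)=H_2(\Gamma_0)=0$. The map $Q_1\to Q_2$ lifts to $\Gamma_0$, because the obstruction in $H^2(Q_1;H_2Q_2)=\operatorname{Hom}(H_2Q_1,H_2Q_2)$ is zero. Finally, a lift of a normal generator of $Q_2$ normally generates $\Gamma_0$, since the quotient by its normal closure is both abelian and perfect.
\end{proof}

The next lemma adds control of the fundamental group to Theorem \ref{thm:HV}, by the method of Kervaire \cite{Kervaire}.

\begin{lemma}\label{lem:mod}
Let $\Gamma$ be as in Lemma \ref{lem:group}. Let $A$ be a compact connected manifold of dimension at least five, $\pi=\pi_1A$, $P$ a principal $\Gamma$-bundle over $\partial A$, and $F$ a finite set of loops in $\partial A$. There are a compact cobordism $U$ from $A$ to a connected manifold $A'$ over which $P$ extends, and a retraction $r:U\to A$ that is the projection on $\partial A\times[0,1]$, such that:
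\begin{enumerate}
\item[(a)] $\pi_1A'=\pi\times\Gamma_A$ with $\Gamma_A$ finitely presented and perfect, $r$ induces the projection to $\pi$, and $\pi_1A'\to\pi_1U$ is onto;
\item[(b)] the complex $C_*(U,A;\Z\pi)$ is acyclic and has zero Whitehead torsion;
\item[(c)] the $\Gamma_A$-component of a loop in $F$ is trivial if the holonomy of $P$ along the loop is trivial, and normally generates $\Gamma_A$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $U_0$ and $A_0$ from Theorem \ref{thm:HV}, with a deformation retraction $r:U_0\to A$ that is the projection on $\partial A\times[0,1]$. The stable tangent bundle of $U_0$ is pulled back by $r$. Homology of spaces in this proof has coefficients in $\Z\pi$. By duality, $A_0\to A$ is a homology isomorphism. In particular $A_0$ is connected and $Q=\pi_1A_0$ maps onto $\pi$. Apply Lemma \ref{lem:group} to the holonomy $Q\to\Gamma$ and the classes of the loops in $F$, and call the resulting group $\Gamma_A$.

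Attach finitely many $1$- and $2$-handles to $A_0\times[0,1]$ to get a cobordism $U_1$ for which $\pi_1A_0\to\pi_1U_1$ is the map $Q\to\pi\times\Gamma_A$. Both $r$ and the $\Gamma$-bundle extend over $U_1$. Choose the framings so that the stable tangent bundle is still pulled back by $r$ \cite[Chapter 1]{Wall}.

The map $r_*$ splits the homology sequence of the pair, so $H_i(U_1,A_0)$ is identified with the kernel of $H_i(U_1)\to H_i(A)$. This kernel vanishes for $i=1$, because $\Gamma_A$ is perfect. The relative chain complex lies in degrees $1$ and $2$, so $H_2(U_1,A_0)$ is finitely generated and stably free. After adding trivial $2$-handles it is free, with a basis for which the torsion of this complex is zero.

Since $H_2(\Gamma_A)=0$, Hopf's exact sequence shows that $\pi_2U_1\to H_2(U_1)$ is onto. By general position the basis is represented by disjoint embedded $2$-spheres in the outgoing boundary of $U_1$. Their images under $r$ vanish in $H_2(A)=\pi_2A$. Thus their normal bundles are stably trivial, and hence trivial, having rank at least three. Attach $3$-handles along them, obtaining a cobordism $U_2$ from $A_0$ to a manifold $A'$. Again $r$ and the bundle extend.

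The handles of $U_2$ dual to those attached have index at least three, so $\pi_1A'=\pi_1U_2=\pi\times\Gamma_A$. Put $U=U_0\cup U_2$. Since $Q\to\pi_1U_0$ is onto, so is $\pi_1U_2\to\pi_1U$. This proves (a). The choice of basis gives (b), and Lemma \ref{lem:group} gives (c).
\end{proof}

We call the replacement of $A$ by $A'$ a \emph{modification}. The next argument is similar to the embedded plus construction of Guilbault and Tinsley \cite[Theorem 3.2]{GT}.

\begin{lemma}\label{lem:trivial}
Let $N'$ be obtained from a connected manifold $N$ by modifying finitely many disjoint codimension-zero submanifolds $A_i\subseteq\Int N$. Let $\mathcal U$ be the cobordism from $N$ to $N'$ obtained from $N\times[0,1]$ by replacing each $A_i\times[0,1]$ by the corresponding cobordism of Lemma \ref{lem:mod}.
\begin{enumerate}
\item[(i)] If one of the chosen loops in $\partial A_i$ has nontrivial holonomy and is null-homotopic in $N'$, then $\Gamma_{A_i}$ maps trivially to $\pi_1N'$.
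\item[(ii)] If every $\Gamma_{A_i}$ maps trivially to $\pi_1N'$, then $\mathcal U$ is a product. In particular $N'$ is diffeomorphic to $N$ relative to the boundary, and the map $r:N'\to N$ given by the retractions is a homotopy equivalence.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let the loop represent $(x,g)\in\pi_1A_i\times\Gamma_{A_i}$. In $\pi_1N'$, the image of $g$ equals that of $x^{-1}$, so it is central in the image of $\Gamma_{A_i}$. As $g$ normally generates $\Gamma_{A_i}$, that image is cyclic. It is also perfect, hence trivial.

(ii) Only finitely many null-homotopies are involved, so we may assume that $N$ is compact. By Lemma \ref{lem:mod}(a) and van Kampen's theorem, $r$ induces surjections from $\pi_1N'$ and $\pi_1\mathcal U$ onto $\pi_1N$, whose kernels are normally generated by the images of the $\Gamma_{A_i}$. Both are therefore isomorphisms. By Lemma \ref{lem:mod}(b) and excision, $N\to\mathcal U$ is a simple homotopy equivalence. By duality $N'\to\mathcal U$ is a homotopy equivalence. Since $\dim\mathcal U\geq6$, the $s$-cobordism theorem applies.
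\end{proof}

\subsection{The state space}
Let $\nu$ be as in Theorem \ref{thm:B}. Then $\cS$ is noncompact and has dimension at least two. Write $\nu\setminus\cS=Y\times(0,\infty)$, with second coordinate $s=|v|$. We describe the construction for connected $Y$. Otherwise $Y$ consists of two copies of $\cS$, and we carry it out on each.

\emph{An exhaustion.} Exhaust $\cS$ by compact codimension-zero submanifolds $\cS_0,\cS_1,\dots$, each in the interior of the next, and let $Y_j$ be their preimages in $Y$. A component $E$ of $Y\setminus\Int Y_j$ is called a \emph{branch of level $j$}. We arrange that every branch has connected boundary. Indeed, two boundary components of a branch can be joined in it by an arc that projects to an embedded arc in $\cS$. (If $k=1$, this uses $\dim\cS\geq5$.) Adding a neighborhood of that arc to $\cS_j$ lowers the number of components of $\partial Y_j$. It follows that $E\cap Y_{j+1}$ is connected for each branch $E$ of level $j$. Choose disjoint bicollars $\partial Y_j\times[-2,2]$, pulled back from $\cS$, whose coordinate $u$ increases outward.

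Call a loop in $Y\setminus\Int Y_0$ \emph{bad} if it is null-homotopic in $Y$ but not in $Y\setminus\Int Y_0$. Call a branch \emph{bad} if it contains a bad loop, and \emph{good} otherwise. By hypothesis, we can choose $\cS_0$ so that there are bad branches of every level. The maximal good branches form a locally finite disjoint family. Let $Y_{\rm bad}$ be the union of the sets $E\cap Y_{j+1}$, over all $j$ and all bad branches $E$ of level $j$. Together with the maximal good branches, it covers $Y\setminus\Int Y_0$.

\emph{A bundle.} Let $G=\pi_1Y$, and let $G_1,\dots,G_l$ be the fundamental groups of the branches of level $0$. If $E$ is a maximal good branch, the homomorphisms from $\pi_1E$ to $G$ and to the relevant $G_i$ have the same kernel. So they become conjugate in an HNN extension of $G*G_1*\dots*G_l$, with one stable letter for each such $E$. Embed this countable group in a group $\Gamma$ as in Lemma \ref{lem:group}.

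The inclusions of $G$ and the $G_i$ in $\Gamma$ define principal $\Gamma$-bundles $P^+$ over $Y$ and $P^-$ over $Y\setminus\Int Y_0$. They are isomorphic over each maximal good branch. Hence they glue to a bundle $P$ over
\[
\Omega=\big((Y\setminus\Int Y_0)\times(0,1]\big)\ \cup\ \big(Y\times[2,\infty)\big)\ \cup\bigcup_{E\text{ maximal good}}E\times[1,2],
\]
equal to $P^-$ on the first set and to $P^+$ on the second. Let $\gamma$ be a loop in $Y\setminus\Int Y_0$ that is null-homotopic in $Y$. Then the holonomy along $\gamma\times\{2\}$ is trivial, and the holonomy along $\gamma\times\{1\}$ is nontrivial exactly when $\gamma$ is bad. We shall modify $Y_{\rm bad}\times[1,2]$ so that $P$ extends over all but a compact part of it.

\emph{Slabs.} For $j\geq1$ let
\[
R_j=\big(Y\times(0,2^{-j}]\big)\cup\big((Y\setminus\Int Y_j)\times(0,2+2^{-j}]\big),
\]
with corners slightly rounded, and let $L_j$ be its boundary in $\nu\setminus\cS$. Thus $L_j$ is a copy of $Y$, made of $Y_j$ at $s=2^{-j}$, the branches of level $j$ at $s=2+2^{-j}$, and a vertical cylinder over $\partial Y_j$. We have $R_{j+1}\subseteq\Int R_j$ and $\bigcap_jR_j=\emptyset$.

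Let $\xi$ be a nonnegative multiple of $\partial_u$, supported inside the bicollars and nonzero on each $\partial Y_j$. Every orbit of $\partial_s-\xi$ crosses each $L_j$ once, transversally. So the \emph{slab} between $L_j$ and $L_{j+1}$ is a product, and so is the region above $L_1$.

\emph{The first modifications.} Fix $j\geq1$. For each bad branch $E$ of level $j$, choose a bad loop in $\Int E$ and a singular disc $\Delta_E$ in $Y$ that bounds it and is transverse to $\partial Y_j$. All circles of intersection are null-homotopic in $Y$. The outermost ones lie on $\partial E$, and at least one of them is bad, since the boundary of $\Delta_E$ is bad.

For each such $E$, apply Lemma \ref{lem:mod} to the \emph{wall}
\[
A_E=\partial E\times[1,2]\subseteq L_j,
\]
which has dimension $n-1\geq5$ and boundary in $\Omega$. Use the loops $\gamma\times\{1\}$ and $\gamma\times\{2\}$, where $\gamma$ runs over the circles on $\partial E$ of all the discs chosen at level $j$. Denote the results by $U_E$, $A_E'$ and $\Gamma_E$. Let $L_j'$ be $L_j$ with all these walls modified.

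\begin{prop}\label{prop:walls}
Every $\Gamma_E$ of level $j$ maps trivially to $\pi_1L_j'$.
\end{prop}
\begin{proof}
Say that $E$ \emph{survives} if $\Gamma_E$ maps nontrivially, and suppose that some $E$ does. Among the circles of $\Delta_E$ that are bad and lie on the boundary of a surviving branch, choose an innermost one $\gamma\subseteq\partial E_1$.

For each circle $\beta$ strictly inside $\gamma$, the loops $\beta\times\{1\}$ and $\beta\times\{2\}$ are freely homotopic in $L_j'$. This is clear if $\beta$ lies on the boundary of a good branch. Otherwise $\beta\subseteq\partial E_2$ with $E_2$ bad, and the two loops have conjugate first components in $\pi_1A_{E_2}\times\Gamma_{E_2}$. If $E_2$ does not survive, the second components vanish in $\pi_1L_j'$. If it survives, then $\beta$ is not bad, so both loops have trivial holonomy and their second components are trivial by Lemma \ref{lem:mod}(c).

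The circles cut the subdisc bounded by $\gamma$ into planar pieces, each mapped into $Y_j$ or into a branch. If the piece adjacent to $\gamma$ were mapped into $E_1$, its other boundary circles would lie on $\partial E_1$ and would not be bad. Then $\gamma$ would not be bad either. So this piece is mapped into $Y_j$, which in $L_j'$ adjoins the end $s=1$ of the wall. The planar pieces and the free homotopies above now assemble into a null-homotopy of $\gamma\times\{1\}$ in $L_j'$. By Lemma \ref{lem:trivial}(i), $E_1$ does not survive, a contradiction.
\end{proof}

By Lemma \ref{lem:trivial}(ii), the resulting cobordism $\mathcal U_j$ from $L_j$ to $L_j'$ is a product, and $r:L_j'\to L_j$ is a homotopy equivalence.

Now, for every bad branch $E$ of positive level, replace $A_E\times[-2,2]\subseteq\nu$ by
\[
U_E\ \cup\ \big(A_E'\times[-1,1]\big)\ \cup\ U_E ,
\]
where the two copies of $U_E$ take the place of $A_E\times[-2,-1]$ and $A_E\times[1,2]$. Call the middle part a \emph{neck}, and keep the notation $u$ for its second coordinate. The bundle $P$ extends over the necks. The hypersurface $L_j$ has become $L_j'$. Up to diffeomorphism, each slab has been changed by attaching $\mathcal U_j$ and $\mathcal U_{j+1}$ to its two sides, so it is still a product. The same holds for the region above $L_1'$.

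\emph{The second modifications.} The necks divide the modified $Y_{\rm bad}\times[1,2]$ into compact connected \emph{blocks} $B_E$, one for each bad branch $E$. Let $E$ have level $j\geq1$. Then $B_E$ lies in the slab between $L_j'$ and $L_{j+1}'$. Its boundary lies in the union of $\Omega$ and the necks, so $P$ is defined on $\partial B_E$.

Take a bad loop $\gamma\subseteq\partial E$. The loop $\gamma\times\{1\}$ has nontrivial holonomy, and it is null-homotopic in $L_j'$ because $r:L_j'\to L_j$ is a homotopy equivalence. Slide it along the neck to $\partial B_E$, and apply Lemma \ref{lem:mod} with this single loop to $B_E$ minus a thin boundary collar. The null-homotopy is not affected by the modifications of the blocks. By Lemma \ref{lem:trivial}, each slab remains a product after its finitely many blocks are modified.

Let $\M$ be the manifold obtained from $\nu$ by all these modifications. They form a locally finite family and take place in $1\leq s\leq2$. Hence $\cS$ is properly embedded in $\M$ with normal bundle $\nu$.

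\begin{prop}\label{prop:space}
The pair $(\M,\cS)$ satisfies \eqref{H} and Theorem \ref{thm:B}(ii), with $\M$ in place of $\D$. There is a diffeomorphism $\M\setminus\cS\cong L_1'\times\R$ whose second coordinate $\tau$ satisfies $\{\tau\leq-j\}=R_j'$, where $R_j'$ is the modified $R_j$.
\end{prop}
\begin{proof}
Stacking the product structures of the slabs and of the region above $L_1'$ gives the diffeomorphism. The retractions of Lemma \ref{lem:mod} define a map $\M\setminus\cS\to\nu\setminus\cS$ that is the identity for $s\leq1$ and restricts to the homotopy equivalence $r:L_1'\to L_1$. By the product structures, this map is a homotopy equivalence. So $Y\times(0,1)\to\M\setminus\cS$ is one too, which is \eqref{H}.

The bundle $P$ now extends over $\M\setminus(\cS\cup K)$, where the compact set $K$ is the union of the blocks of level $0$ and the disc bundle of radius $2$ over $\cS_0$. For a bad loop $\gamma$, the loop $\gamma\times\{1/2\}$ is null-homotopic in $\M\setminus\cS$ and has nontrivial holonomy. Thus, outside every compact subset of $\M$, there are loops that are null-homotopic in $\M\setminus\cS$ but not in $\M\setminus(\cS\cup K)$.

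No compact subset of $\nu$ has this property. Indeed, it lies in a closed disc bundle $K'$ over a compact subset of $\cS$, and $\nu\setminus(\cS\cup K')\to\nu\setminus\cS$ is a homotopy equivalence. So the pairs are not homeomorphic. If $k\geq3$, loops and discs can be moved off $\cS$. Then $\nu$ is incompressible at infinity and $\M$ is not, so they are not homeomorphic.
\end{proof}

\subsection{The vector field and the complete metric}
Extend $\tau$ by $-\infty$ on $\cS$. The extension is continuous, since each $\cS\cup R_j'$ is a neighborhood of $\cS$. Take a locally finite smooth partition of unity $(\chi_i)$ on $\R$ with compact supports. Each field $-\chi_i(\tau)\partial_\tau$ vanishes near $\cS$ and so is smooth on $\M$. For sufficiently small $c_i\in(0,1]$, the series
\[
X=-\sum_ic_i\chi_i(\tau)\,\partial_\tau
\]
converges with all derivatives on compact sets. The field $X$ vanishes on $\cS$. On $\M\setminus\cS$ it gives the equation $\dot\tau=-f(\tau)$ with $0<f\leq1$, so it is complete. Each sublevel set of $\tau$ is positively invariant and is carried into any other one in finite time. To prove Theorem \ref{thm:B}, it therefore remains to establish the following.

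\begin{prop}
There is a complete Riemannian metric on $\M$ such that every $\cN_\epsilon$ contains some $R_j'$, and every $\cS\cup R_j'$ contains some $\cN_\epsilon$.
\end{prop}
\begin{proof}
Let $q:\cS\to[0,\infty)$ be a smooth proper function that rises from $j-1$ to $j$, as a function of $u$, in the part $|u|\leq1/2$ of the $j$th bicollar ($j\geq1$), and is locally constant elsewhere. Regard $q$ as a function on $\nu$, and put
\[
\sigma=e^{-q}\lambda(s)+\mu(s).
\]
Here $\lambda$ and $\mu$ are smooth and nondecreasing, $\lambda(s)=s^2$ near $0$, $\lambda=1$ for $s\geq1/2$, and $\mu$ is unbounded and vanishes exactly on $[0,2]$. For $1\leq s\leq2$ we have $\sigma=e^{-q}$. So $q$ and $\sigma$ define smooth functions on $\M$ that are constant on each block and depend only on $u$ on each neck. They have the following properties.
\begin{enumerate}
\item[(1)] The function $q+\sigma$ is proper, and $\sigma^{-1}(0)=\cS$.
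\item[(2)] The supremum of $\sigma$ on $R_j'$ tends to $0$ as $j\to\infty$, and $\sigma$ has a positive lower bound outside each $\cS\cup R_j'$.
\item[(3)] Every point is joined to $\cS$ by a piecewise smooth path along which $q$ is constant and $\sigma$ is nonincreasing.
\end{enumerate}
The first two follow from the formulas for $\sigma$ and $R_j$. For (3), decrease $s$, and cross the region $1\leq s\leq2$ over $Y_{\rm bad}$ inside a block or a slice $A_E'\times\{u\}$, each of which is connected.

Fix any metric $g_0$ on $\M$ and consider
\[
g=dq^2+d\sigma^2+\theta^2g_0,\qquad \theta:\M\to(0,1]\text{ smooth}.
\]
By (1), $g$ is complete and $\sigma(x)\leq d(x,\cS)$. The compact sets $C_j=\{j-1\leq q\leq j,\ \sigma\leq1\}$ form a locally finite family. In each $C_j$ choose a finite set that is $(1/j)$-dense for the metric $dq^2+d\sigma^2+g_0$, and join its points to $\cS$ by paths as in (3). These paths stay in $C_j$. Choose $\theta$ so small on $C_j$ that their $\theta^2g_0$-lengths are at most $1/j$. Then
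\[
\sigma(x)\leq d(x,\cS)\leq\sigma(x)+3/j\qquad\text{for }x\in C_j .
\]
On any finite union of the $C_j$, compactness shows that $d(x,\cS)\to0$ uniformly as $\sigma(x)\to0$. The estimate then gives the same conclusion on all of $\M$. Together with (2), this proves the proposition, and with it Theorem \ref{thm:B}.
\end{proof}

\section{Conclusion}\label{sec:concl}
In dimension at least six, the homotopy condition \eqref{H} implies Wilson's conclusion, for all systems with a given connected attractor and normal bundle, exactly when the normal sphere bundle is incompressible at infinity. In codimension other than two this is a property of the attractor alone. For such attractors, any criterion for homotopy equivalence with the domain of attraction, such as that of \cite{Jongeneel}, is also a criterion for the domain to be a tubular neighborhood. We have not treated Theorem \ref{thm:A} in dimensions at most four or Theorem \ref{thm:B} in dimensions at most five, where the tools used here are not available.

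\end{document}
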